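# On the Motifs That Reveal Edge Dependency in Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph generative models are usually assessed through a few statistics, such as degrees and counts of small subgraphs. We ask whether such statistics can account for all the edge dependency that low-degree tests are able to see. For node independent models, we show that they can. Our main result is a sharp inequality, valid for every distribution of node embeddings and every decoder: after normalizing by the number of vertices, the signed density of any motif is at most that of a biclique or of a collection of equal cliques sharing one vertex. Consequently, if the moments of signed degrees, codegrees and per-node clique counts have no advantage in distinguishing a model from $G(n,1/2)$, then no polynomial of bounded degree has any. Bangachev and Bresler (2025) conjectured that stars, triangles and 4-cycles already suffice. We disprove this with a three-block model, and our inequality supplies a corrected statement for all graphons. For dot product models of bounded dimension, we show that degrees and pairwise codegrees are enough.

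## 1 Introduction

Many random graph models first draw an embedding for each node and then connect pairs of nodes according to their embeddings. Stochastic block models, random dot product graphs (Young and Scheinerman, 2007), random geometric graphs and the variational graph auto-encoder (VGAE; Kipf and Welling, 2016) all work this way. Chanpuriya et al. (2023) call these models *node independent* (NI). They place them between *edge independent* (EI) and *fully dependent* (FD) models, and bound the number of short cycles that each level can generate at a given overlap. They also ask for a finer hierarchy that accounts for the length and complexity of the embeddings.

Their comparison of the levels, like most evaluations of generative models, rests on chosen statistics: degrees, per-node triangle counts, 4-cliques, 4-cycles and a few others. This leaves a basic question open. If a model looks edge independent on a list of motifs, can some other motif still expose its dependency?

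Bangachev and Bresler (2025) made this question precise, with $G(n,1/2)$ as the EI baseline. They conjectured that, for every graphon, whenever a polynomial of bounded degree distinguishes the model from the baseline, so does the signed count of a star, a triangle or a 4-cycle. We show that this list is too short, and we give one that works.

A *motif* is a nonempty graph $H$ without isolated vertices. It has $v(H)$ vertices and $e(H)$ edges. Its *signed count* in an adjacency matrix $\mathbf A$ is
$$X_H=\sum_{H'}\prod_{ij\in E(H')}(2\mathbf A_{ij}-1),$$
where $H'$ ranges over the copies of $H$ in $K_n$. The subscript $0$ will refer to $G(n,1/2)$.

**Definition 1 (Advantage).** The advantage of a nonconstant statistic $f$ on a model $\mathcal A$ is
$$\operatorname{adv}(f)=\frac{|\mathbb E_{\mathcal A}f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}}.$$
Let $\operatorname{Adv}_d$ be the largest advantage of a polynomial of degree at most $d$ in the entries of $\mathbf A$. A family $\mathcal F$ of motifs is *complete* for a class of models if the following holds along every sequence of models in the class, as $n\to\infty$: if $\operatorname{adv}(X_F)\to0$ for each $F\in\mathcal F$, then $\operatorname{Adv}_d\to0$ for each $d$.

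**Contributions.**

- We prove that bicliques and *windmills* (equal cliques sharing one vertex) dominate every motif in every graphon (Theorem 1). They therefore form a complete family for NI models. Nothing is assumed about the dimension or smoothness of the model, or about the signs of its deviations from the baseline.
- We show that embedding length determines which motifs are needed; see Table 1. For dot product models of bounded dimension, $K_{1,t}$ and $K_{2,t}$ suffice (Theorem 2). For block models with boundedly many blocks, all of growing size, these counts also yield tests with vanishing error (Theorem 3).
- We construct models that hide their dependency from shorter lists (Theorem 4). These disprove the conjecture of Bangachev and Bresler, and show that neither bicliques nor windmills can be dropped.

| Model | Complete family | Examples |
|---|---|---|
| NI, bounded embedding length | $K_{1,t}$ and $K_{2,t}$ | Block models, random dot product graphs |
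| NI, arbitrary embeddings | Bicliques and windmills | VGAE, random geometric graphs |
| FD | No connected motif is redundant | Exponential random graphs, GraphVAE |

*Table 1: Preview of results. Richer models can hide their dependency from more motifs. In the NI rows, embeddings are identically distributed.*

## 2 Related Work

Seshadhri et al. (2020) and Chanpuriya et al. (2021, 2023) bound the number of triangles that restricted generative models can produce. We study a complementary problem: which counts control all the others? The classical result of this kind is due to Chung et al. (1989), who show that edges and 4-cycles control every subgraph density up to $o(1)$. Statistical tests resolve the much finer scale $n^{-v(H)/2}$, where their theorem gives no information.

At that scale, Yu et al. (2024) prove that stars are optimal among bounded-degree tests for any planted subgraph. The closest work to ours is Bangachev and Bresler (2025). They introduced the problem of maximizing $|\Phi(H)|^{1/v(H)}$ that we study below. They showed that stars and the 4-cycle approximately solve it for four classes of block models, including those with two blocks. For background on low-degree tests, see Kunisky et al. (2019).

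For spherical embeddings, signed triangles were introduced as a test by Bubeck et al. (2016), and are now known to be optimal over a wide range of densities (Hunter et al., 2026; Du et al., 2026). Mao et al. (2026) conjectured the same for general spherical kernels, and Luo (2026) gave counterexamples. These results concern all tests for one embedding distribution. Ours concern bounded-degree tests for all embedding distributions.

Our main inequality resembles the reverse Sidorenko inequality of Sah et al. (2020), which bounds the density of a triangle-free graph by biclique densities when the kernel is nonnegative. Our kernels are signed, and the motifs may contain triangles. The proof uses the mixed norms of Benedek and Panzone (1961) and a form of the generalized Hölder inequality of Finner (1992). Lubetzky and Zhao (2015) applied the latter to subgraph densities, and it also underlies the NI bound of Chanpuriya et al. (2023).

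## 3 Hierarchy of Motif Tests

We now state our results for each class of models. Proofs appear in Section 4 and the appendix.

### 3.1 Fully Dependent Models

An FD model is an arbitrary distribution over graphs. Here every connected motif carries information of its own.

**Observation 1.** *For each connected motif $H$, there are FD models for which $\operatorname{adv}(X_H)$ stays bounded away from $0$, while $\operatorname{adv}(X_F)\to0$ for every other connected motif $F$.*

Indeed, under $G(n,1/2)$ the standardized signed counts $\xi_F$ of distinct connected motifs converge to independent standard normals (Janson, 1994). Reweighting $G(n,1/2)$ in proportion to $1+\frac12\sin\xi_H$ gives the required models.

### 3.2 Node Independent Models

**Definition 2 (NI model).** Draw embeddings $x_1,\dots,x_n$ independently from a distribution $\mu$. Given these, include each edge $ij$ independently with probability $W(x_i,x_j)$, where $W$ is symmetric and measurable. Both $\mu$ and $W$ may depend on $n$. The *kernel* of the model is $U=2W-1\in[-1,1]$, and the *signed density* of $H$ is
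$$\Phi(H)=\mathbb E\prod_{uv\in E(H)}U(x_u,x_v).$$

Appendix A.3 treats embeddings that are not identically distributed. Products of signed edges are orthonormal under $G(n,1/2)$, so
$$\operatorname{adv}(X_H)=\Theta_H\big(n^{v(H)/2}|\Phi(H)|\big),\qquad \operatorname{Adv}_d^2=\sum_{H:\,e(H)\le d}\operatorname{adv}(X_H)^2, \tag{1}$$
where the sum is over isomorphism classes of motifs. Thus $H$ becomes visible once $n$ exceeds $|\Phi(H)|^{-2/v(H)}$. The first motif to become visible is the one maximizing $|\Phi(H)|^{1/v(H)}$.

**Definition 3 (Bicliques and windmills).** The windmill $M_{r,t}$ consists of $t$ copies of $K_r$ that share one vertex and are otherwise disjoint. Given $\Delta\ge1$, put $D=\Delta2^{\Delta+2}$ and
$$\mathcal F_\Delta=\{K_{s,t}:1\le s,t\le D\}\cup\{M_{r,t}:3\le r\le\Delta+1,\ 1\le t\le D\}.$$

These motifs describe familiar statistics. The density $\Phi(K_{s,t})$ is the $t$-th moment of the signed codegree of $s$ random nodes. The density $\Phi(M_{r,t})$ is the $t$-th moment of the signed density of $r$-cliques at one random node.

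**Theorem 1.** *For every NI model and every motif $H$ of maximum degree at most $\Delta$,*
$$|\Phi(H)|^{1/v(H)}\le\max_{F\in\mathcal F_\Delta}|\Phi(F)|^{1/v(F)}. \tag{2}$$
*The windmills $M_{r,t}$ may be omitted unless $H$ contains a $K_r$ in which at most one vertex has neighbors outside it. In particular, bicliques suffice if $H$ is triangle-free, or is 2-connected and not complete.*

The inequality is tight. If each node is active with probability $\pi$, and $U$ is the indicator that both nodes are active, then $\Phi(H)=\pi^{v(H)}$ for every motif. Combining (1) and (2) gives the following.

**Corollary 1.** *Bicliques and windmills are complete for NI models. More precisely, for fixed $d$, the quantity $\operatorname{Adv}_d$ tends to $0$, or stays bounded, whenever $\max_{F\in\mathcal F_d}\operatorname{adv}(X_F)$ does.*

### 3.3 Node Independent Models with Short Embeddings

**Definition 4 (Embedding length).** An NI model has embedding length at most $r\ge1$ if $U(x,y)=\langle\varphi(x),\psi(y)\rangle$ for some measurable maps $\varphi,\psi$ into $\mathbb R^r$.

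This covers block models with $r$ blocks and random dot product graphs in dimension $r-1$, with any embedding distribution. Let $\mathcal S_\Delta$ consist of the single edge $K_2$ and the motifs $K_{1,t},K_{2,t}$ for even $t\le2\Delta$.

**Theorem 2.** *If an NI model has embedding length at most $r$, then every motif $H$ of maximum degree at most $\Delta$ satisfies*
$$|\Phi(H)|\le r^{e(H)}\Big(\max_{F\in\mathcal S_\Delta}|\Phi(F)|^{1/v(F)}\Big)^{v(H)}.$$

A large advantage can be caused by a rare event, so it need not give a reliable test. We say that $f$ *separates* a sequence of models from $G(n,1/2)$ if
$$\operatorname{Var}_{\mathcal A}f+\operatorname{Var}_0f=o\big((\mathbb E_{\mathcal A}f-\mathbb E_0f)^2\big).$$
Thresholding $f$ then has vanishing error. For block models we obtain this stronger conclusion.

**Theorem 3.** *Fix $k$ and $d$. Consider block models with at most $k$ blocks, each of expected size tending to infinity. If some polynomial of degree at most $d$ separates them from $G(n,1/2)$, then so does $X_{F_n}$ for suitable $F_n\in\mathcal S_{2d}$.*

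## 4 Proof of Main Results

### 4.1 Theoretical Preliminaries

**Rescaling.** Given $L>0$, we integrate every variable against the measure $L\mu$. Write
$$Z(H)=\int\prod_{uv\in E(H)}U(x_u,x_v)\,dx=L^{v(H)}\Phi(H),\qquad G_t(x_1,\dots,x_t)=\int\prod_{i=1}^tU(x_i,y)\,dy.$$
Then $Z(K_{s,t})=\int G_t^s$.

For Theorem 1, take any $L$ such that $|Z(F)|\le1$ for all $F\in\mathcal F_\Delta$. It suffices to show that $|Z(H)|\le1$. The biclique bounds give
$$\|G_t\|_a\le1\qquad(t\le D,\ 2\le a\le D), \tag{3}$$
first for even $a$, and then for real $a$ by Hölder's inequality. We put $Q=2^{\Delta+1}$, so that $D=2Q\Delta$.

**Mixed norms.** Let $f$ be a function of variables $(x_u)_{u\in S}$, and let $q=(q_u)_{u\in S}$ be exponents in $[1,\infty)$. We define $\|f\|_q$ by taking the $L^{q_u}$ norm in each variable in turn, smaller exponents first.

**Lemma 1.**

1. *Taking the norms in any other order gives a value at least $\|f\|_q$.*
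2. *If $\|f\|_q\le1$ for all $q\in\{2,B\}^S$, then the same holds for all $q\in[2,B]^S$.*
3. *Suppose that each $x_u$ is an argument of exactly $m_u\ge1$ of the functions $f_1,\dots,f_k$. Then $\|\prod_if_i\|_q\le\prod_i\|f_i\|_{(m_uq_u)}$, where each norm on the right is over the arguments of $f_i$.*

*Proof.* Part 1 follows by applying Minkowski's integral inequality to adjacent transpositions.

For part 2, sort $q$ increasingly. The vector $(1/q_u)$ is then a convex combination of the vectors $(\frac12,\dots,\frac12,\frac1B,\dots,\frac1B)$. Hölder's inequality, applied in each variable in this order, bounds $\|f\|_q$ by the corresponding weighted geometric mean of norms.

For part 3, use part 1 to take the norms in increasing order of $m_uq_u$. At the variable $x_u$, apply Hölder's inequality with equal exponents to the $m_u$ factors containing it. ∎

The next lemma extends (3) to mixed norms.

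**Lemma 2.** *Let $B\ge2$ be even, and let $s\ge2$ and $c\ge1$ satisfy $2s\le D$ and $Bc\le D$. If $|b|\le1$, then*
$$f(x_1,\dots,x_s)=\int b(y_1,\dots,y_c)\prod_{i\le s}\prod_{j\le c}U(x_i,y_j)\,dy$$
*satisfies $\|f\|_q\le1$ for all $q\in[2,B]^s$.*

*Proof.* By Lemma 1(2), we may assume that $i$ exponents equal $2$ and the other $h=s-i$ equal $B$. If $h=0$, expanding the square gives $\|f\|_2^2\le\int|G_{2c}|^s\le1$.

Otherwise, expand $\|f\|_q^B$ using $B$ copies $y^1,\dots,y^B$ of the tuple $y$, and integrate out all the $x$ variables. This gives
$$\|f\|_q^B\le\int|G_{Bc}(y^1,\dots,y^B)|^h\prod_{l=1}^{B/2}|G_{2c}(y^{2l-1},y^{2l})|^i\,dy.$$
If $i=0$, then $h\ge2$ and (3) applies. If $i\ge1$, Cauchy–Schwarz bounds the integral by $\|G_{Bc}\|_{2h}^h\|G_{2c}\|_{2i}^{iB/2}\le1$. ∎

We deduce that every bipartite graph without isolated vertices acts as a contraction.

**Lemma 3.** *Let $J$ be a bipartite graph with sides $X$ and $R$, no isolated vertices, and maximum degree at most $\Delta$. Define*
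$$(T_Jf)(x_R)=\int f(x_X)\prod_{ur\in E(J)}U(x_u,x_r)\,dx_X.$$
*Then $\|T_Jf\|_q\le\|f\|_2$ for all $q\in[2,Q]^R$.*

*Proof.* By Lemma 1(2), we may assume that each $q_r$ is $2$ or $Q$. Expand $\|T_Jf\|_q^Q$ using $Q$ copies $x^1,\dots,x^Q$ of $x_X$, and integrate out the variables indexed by $R$. We obtain
$$\|T_Jf\|_q^Q=\int P(x^1,\dots,x^Q)\prod_{l=1}^Qf(x^l)\,dx\le\|P\|_2\,\|f\|_2^Q,$$
where
$$P=\prod_{r:\,q_r=Q}G_{Q\deg r}\big(x^1_{N(r)},\dots,x^Q_{N(r)}\big)\ \prod_{r:\,q_r=2}\ \prod_{l=1}^{Q/2}G_{2\deg r}\big(x^{2l-1}_{N(r)},x^{2l}_{N(r)}\big).$$
The variable $x_u^l$ occurs in exactly $\deg u$ factors of $P$. By Lemma 1(3), $\|P\|_2$ is therefore at most a product of mixed norms of these factors, with exponents in $[2,2\Delta]$. Each factor has between $2$ and $Q\Delta=D/2$ arguments. Lemma 2, with $c=1$, $b=1$ and $B=2\Delta$, bounds each norm by $1$. ∎

### 4.2 Proofs of Motif Bounds

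**Arbitrary embeddings.** We prove a stronger statement about connected pieces of $H$. For $C\subseteq V(H)$, let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$. For any vertex $u$, let $d_C(u)$ be its number of neighbors in $C$. Define
$$F_C(x_{\partial C})=\int\prod_{uv\in E(H):\ \{u,v\}\cap C\ne\emptyset}U(x_u,x_v)\,dx_C.$$

The idea is to cut $C$ into smaller pieces. A vertex of the cut can be integrated out by Hölder's inequality if it touches two pieces. It can be integrated out by Lemma 3 if it touches one piece and also a boundary vertex that no piece touches. Such a cut exists unless $C$ is a clique completely joined to its boundary, and this is where bicliques and windmills enter.

**Lemma 4.** *Let $C$ be nonempty and connected, with $\partial C\neq\emptyset$. Then $\|F_C\|_q\le1$ whenever*
$$2\le q_u\le Q\,2^{-d_C(u)}\qquad\text{for all }u\in\partial C.$$

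*Proof.* We use induction on $|C|$.

*Base case.* Suppose that $C$ is a clique and that each vertex of $\partial C$ is adjacent to all of $C$. This includes $|C|=1$, and it implies $|C|,|\partial C|\le\Delta$.

If $|\partial C|\ge2$, apply Lemma 2 with $B=Q$, taking $b$ to be the product over the edges inside $C$.

If $|\partial C|=1$, then $\int F_C^t=Z(M_{|C|+1,t})\le1$ for even $t\le Q$, where $M_{2,t}$ means $K_{1,t}$. Hölder's inequality gives the intermediate exponents.

*Choosing a cut.* In every other case we choose a nonempty set $X\subsetneq C$. Write $C_1,\dots,C_k$ for the components of $C\setminus X$, and put
$$Y=\partial C\cap\bigcup_i\partial C_i,\qquad R=\partial C\setminus Y.$$
For $u\in X\cup Y$, let $m_u$ be the number of components adjacent to $u$. We require:

$(\ast)$ Each $u\in X$ has $m_u\ge1$, and either $m_u\ge2$ or $u$ has a neighbor in $R$.

If $C$ is not a clique, let $X$ be an inclusion-minimal set whose removal disconnects $C$. By minimality, each $u\in X$ is adjacent to every component, so $m_u\ge2$.

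If $C$ is a clique, some $w\in\partial C$ is not adjacent to all of $C$. Let $X$ be the set of its neighbors in $C$. Then $C\setminus X$ is a single component adjacent to all of $X$, and $w\in R$. So $(\ast)$ holds in both cases.

*Integrating out the cut.* Let $X'$ consist of the vertices of $X$ with a neighbor in $R$, and let $X''=X\setminus X'$. Every vertex of $R$ has a neighbor in $X'$. Hence the bipartite graph $J$ between $X'$ and $R$ has no isolated vertices.

Let $b$ be the product of $U$ over the edges inside $X$ and the edges between $X$ and $Y$. Then $|b|\le1$, and
$$F_C(\,\cdot\,,x_Y)=T_J\big[f(\,\cdot\,,x_Y)\big],\qquad f(x_{X'},x_Y)=\int b\prod_iF_{C_i}\,dx_{X''}.$$
If $R$ is empty, so is $X'$, and this simply reads $F_C=f$.

Set $p_u=1$ on $X''$, $p_u=2$ on $X'$, and $p_u=q_u$ on $Y$. By Lemma 1(1), we may bound $\|F_C\|_q$ by taking the norms in $x_R$ first. Using Lemma 3, then $|b|\le1$, then Lemma 1(3), we get
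$$\|F_C\|_q\le\Big\|\,\|f\|_{L^2(x_{X'})}\Big\|_{(q_u)_{u\in Y}}\le\Big\|\prod_iF_{C_i}\Big\|_p\le\prod_i\|F_{C_i}\|_{(m_up_u)}. \tag{4}$$

It remains to check the exponents. By $(\ast)$, we have $m_up_u\ge2$. We also have $p_u\le Q2^{-d_C(u)}$, by assumption on $Y$ and because $Q2^{-\Delta}=2$ on $X$. If $u\in\partial C_i$, then $d_{C_i}(u)\le d_C(u)-(m_u-1)$. Therefore
$$m_up_u\le2^{m_u-1}Q\,2^{-d_C(u)}\le Q\,2^{-d_{C_i}(u)}.$$
By induction, every factor on the right of (4) is at most $1$. ∎

*Proof of Theorem 1.* Since $Z$ is multiplicative over components, we may assume that $H$ is connected. If $H$ is complete, it belongs to $\mathcal F_\Delta$.

Otherwise, let $X$ be an inclusion-minimal vertex cut, and let $C_1,\dots,C_k$ be the components of $H-X$. Then $k\ge2$ and $\partial C_i=X$ for every $i$. For $u\in X$ we have $d_{C_i}(u)\le\Delta-(k-1)$, so $k\le Q2^{-d_{C_i}(u)}$. Bound the factors for edges inside $X$ by $1$. Hölder's inequality and Lemma 4 give
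$$|Z(H)|\le\int\prod_{i=1}^k|F_{C_i}|\,dx_X\le\prod_{i=1}^k\|F_{C_i}\|_k\le1.$$

We used $M_{r,t}$ only for a component equal to $K_r$, and for a clique of size $r-1$ completely joined to a single boundary vertex. This proves the remaining assertions. ∎

**Short embeddings.** Here we can factor each edge separately.

*Proof of Theorem 2.* Now take any $L$ such that $|Z(F)|\le1$ for all $F\in\mathcal S_\Delta$. We must show that $|Z(H)|\le r^{e(H)}$.

View $U$ as an integral operator. For even $t\le2\Delta$ and complex-valued $g$, expanding the power gives
$$\|Ug\|_t^t\le\|G_t\|_2\|g\|_2^t=Z(K_{2,t})^{1/2}\|g\|_2^t\le\|g\|_2^t.$$
Thus $U$ is a contraction from $L^2$ to $L^t$ for all real $t\in[2,2\Delta]$. It is also a contraction from $L^1$ to $L^\infty$.

Let $2\le b\le a\le\Delta$, and let $b'$ be the exponent conjugate to $b$. Apply the Riesz–Thorin theorem with $t=2a/b$ and weight $2/b$ on the first bound. It shows that $U$ is a contraction from $L^{b'}$ to $L^a$.

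The range of $U$ has dimension at most $r$. By Auerbach's lemma, it has a basis of unit vectors in $L^a$ whose coordinate functionals have norm $1$. Composing these functionals with $U$ gives, almost everywhere,
$$U(x,y)=\sum_{i\le r}f_i(x)g_i(y),\qquad \|f_i\|_a\le1,\quad\|g_i\|_b\le1.$$
By symmetry of $U$, such a decomposition also exists when $a<b$.

We may assume that $H$ is connected and is not $K_2$. Integrate out its leaves. A leaf at $u$ contributes $G_1(x_u)$, and $\|G_1\|_{\deg u}\le1$ by the bounds on stars. On each remaining edge $uv$, use the decomposition with $(a,b)=(\deg u,\deg v)$.

This writes $Z(H)$ as a sum of at most $r^{e(H)}$ terms. Each term is a product, over the remaining vertices $u$, of the integral of a product of $\deg u$ functions with $L^{\deg u}$ norm at most $1$. By Hölder's inequality, each term has absolute value at most $1$. ∎

## 5 Generative Models That Hide Their Dependency

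We now show that shorter lists of motifs fail. Parts (a) and (b) each disprove the conjecture of Bangachev and Bresler (2025). By their theorem for two blocks, the number of blocks in (a) is the smallest possible.

**Theorem 4.** *There are sequences of NI models with each of the following properties.*

- *(a) The model has three blocks and $X_{K_{2,4}}$ separates it from $G(n,1/2)$, but every star, the triangle and the 4-cycle have vanishing advantage.*
- *(b) For a given $s\ge3$, the count $X_{K_{s,s}}$ separates, but no signed count of a motif with minimum degree below $s$ does. The embeddings have $O(s\log n)$ bits.*
- *(c) The windmill $M_{3,2}$ has advantage tending to infinity, but all bicliques and cliques have vanishing advantage.*
- *(d) The clique $K_4$ has advantage tending to infinity, but all bicliques and all $M_{3,t}$ have vanishing advantage.*

*Proof of (a).* Put $\pi=n^{-3/4}$ and $\alpha=n^{-1/6}$. Use blocks $h,+,-$ with probabilities $\pi,\frac{1-\pi}2,\frac{1-\pi}2$. Let $U(h,\pm)=U(\pm,h)=\pm\alpha$, and let $U=0$ elsewhere.

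The triangle and the stars with an odd number of leaves have $\Phi=0$. For even $t$,
$$\Phi(K_{1,t})=(1-\pi)(\pi\alpha)^t,\qquad \Phi(K_{2,t})=\big(\pi^2(1-\pi)^t+\pi^t(1-\pi)^2\big)\alpha^{2t}.$$
The corresponding advantages have orders $n^{1/2-5t/12}$ and $n^{(t-3)/6}$. They vanish for stars and for $C_4=K_{2,2}$, and diverge for $K_{2,4}$. Case 1 of Appendix A.1 shows that $X_{K_{2,4}}$ separates. ∎

The other parts are proved in Appendix A.2.

## 6 Conclusion

For node independent models, bicliques and windmills control the advantage of every bounded-degree statistic against $G(n,1/2)$. With short dot product embeddings, degrees and pairwise codegrees already do so. The usual list of degrees, triangles and 4-cycles can miss dependency even in a three-block model.

Several questions remain. For unrestricted embeddings, our theorem concerns advantage, and it does not assert that one of these counts always separates. We do not know whether windmills of cliques with five or more vertices are needed. Finally, for sparse baselines our bound covers only bipartite motifs (Appendix A.3).

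## A Deferred Proofs and Extensions

### A.1 Proof of Theorem 3

We begin with a standard variance bound. For $S\subseteq V(F)$, form $F^S$ by gluing two copies of $F$ along $S$ and deleting the edges inside $S$. Then
$$\operatorname{Var}_{\mathcal A}X_F=O_F\Big(\sum_{S\ne\emptyset}n^{2v(F)-|S|}\Phi(F^S)\Big). \tag{5}$$

To see this, note that vertex-disjoint copies of $F$ contribute no covariance. Two overlapping copies are independent given the embeddings of their shared vertices and the edges among those vertices. If the shared vertices correspond to $S$ in one copy, its conditional expectation has second moment $\Phi(F^S)$. Cauchy–Schwarz and a count of overlapping pairs give (5).

Take $L=\sqrt n$ in Section 4.1. By (1) and (5), $X_F$ separates provided that
$$|Z(F)|\to\infty\quad\text{and}\quad Z(F^S)=o\big(L^{|S|}Z(F)^2\big)\ \text{ for all }S\ne\emptyset. \tag{6}$$

Let $w_i$ be the mass of block $i$ under $L\mu$. By hypothesis, $w_i\le L$ and $1/w_i=o(L)$. Separation by a polynomial implies $\operatorname{Adv}_d\to\infty$. By (1) and Theorem 2, it follows that $\max_{F\in\mathcal S_d}|Z(F)|\to\infty$.

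The family $\mathcal S_{2d}$ is finite. It therefore suffices to verify (6) for one of its members along a further subsequence of any given subsequence. We may thus assume that each $|Z(F)|$, for $F\in\mathcal S_{2d}$, is bounded or tends to infinity.

**Case 1: $Z(F)\to\infty$ for some $F=K_{2,t}$ with $t\le4d$ even.** Define $\lambda>0$ by
$$\lambda^{2t}=\max_{i,j}w_i^2w_j^tU_{ij}^{2t}.$$
Restricting both arguments of $G_2$ to the same block shows that $Z(F)=\int G_2^t\ge\lambda^{2t}$.

On each edge we have $|U_{ij}|\le\lambda w_i^{-1/t}w_j^{-1/2}$, where $i$ is the block of the endpoint on the side of size $2$. This gives $Z(F)\le k^{t+2}\lambda^{2t}$, so $\lambda\to\infty$.

Let $S$ contain $a$ vertices from the side of size $2$ and $b$ from the other side. Apply the same edge bound to each assignment of blocks in $Z(F^S)$. We obtain a factor $\lambda^{4t-2ab}$, and the weights of the unshared vertices cancel. Each shared vertex contributes $w_i^{2b/t-1}$ or $w_j^{a-1}$, according to its side. These factors are at most $L$ for large $n$.

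If $ab>0$, we gain $\lambda^{-2ab}=o(1)$. If $ab=0$, each shared vertex contributes the reciprocal of its weight, which is $o(L)$. Either way, (6) holds.

**Case 2: Case 1 fails, and $z=Z(F)\to\infty$ for some $F=K_{1,t}$ with $t\le2d$ even.** On block $i$ we have $w_iG_1^t\le z$. Hence, for $0\le b\le t$,
$$\|G_1^{t-b}\|_2^2\le z^{2-2b/t}\sum_iw_i^{2b/t-1}=o(Lz^2).$$
If $S$ consists of the center and $b$ leaves, then $Z(F^S)=L^b\|G_1^{t-b}\|_2^2$. If $S$ consists of $b\ge1$ leaves alone, Cauchy–Schwarz gives
$$Z(F^S)\le Z(K_{2,2b})^{1/2}\,\|G_1^{t-b}\|_2^2.$$
The first factor is bounded because Case 1 fails. Again (6) holds.

**Case 3: both previous cases fail.** Then $|Z(K_2)|\to\infty$ and $Z(K_{1,2})=O(1)$. For $F=K_2$, the quantity $Z(F^S)$ equals $Z(K_{1,2})$ if $|S|=1$ and $L^2$ if $|S|=2$. This gives (6). ∎

### A.2 Proof of Theorem 4(b)–(d)

**Part (b).** Choose an even $m$ with $N=2^m=\Theta(n^{s-1/2})$. Take uniform embeddings in $\mathbb F_2^m$ and $U(x,y)=(-1)^{x\cdot y}$.

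For $F=K_{s,s}$, the product over the edges is $(-1)^{a\cdot b}$, where $a$ and $b$ are the sums of the embeddings on the two sides. Hence $\Phi(F)=1/N$, and the advantage diverges. Averaging over the unshared vertices shows that $\Phi(F^S)$ equals $N^{-2}$, $N^{-1}$ or $1$, according as $S$ contains zero, one or two full sides. Since $N=o(n^s)$, (5) shows that $X_F$ separates.

Now let $H$ have a vertex whose neighborhood $S$ has size below $s$. If $\Phi(H)=0$, then $X_H$ does not separate. Otherwise, average the product over the edges not inside $S$, keeping $x_S$ fixed. The result vanishes unless $\sum_{u\in S}x_u=0$, an event of probability $1/N$. Cauchy–Schwarz therefore gives $\Phi(H^S)\ge N\Phi(H)^2$.

Every signed density in this model is an $m$-th power of a real number, so it is nonnegative. We may thus keep only those terms of $\mathbb E X_H^2$ in which the two copies are glued along $S$. This yields
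$$\mathbb EX_H^2=\Omega_H\big(Nn^{-|S|}\big)\,(\mathbb EX_H)^2.$$
Since $Nn^{-|S|}\to\infty$, the count $X_H$ does not separate.

**A construction for (c) and (d).** Let $V$ be a symmetric kernel with $|V|\le2$ and $\mathbb E_yV(x,y)=0$, and write $\Phi_V$ for its signed densities. Give each node $m$ independent embeddings, and put
$$\widetilde U(x,y)=\frac1{\sqrt m\log m}\sum_{j=1}^mV(x_j,y_j).$$
By Hoeffding's inequality, clipping $\widetilde U$ to $[-1,1]$ changes each fixed signed density by $m^{-\omega(1)}$. We may therefore compute before clipping:
$$\Phi(H)=(\sqrt m\log m)^{-e(H)}\sum_{\chi:E(H)\to[m]}\ \prod_{j=1}^m\Phi_V\big(\chi^{-1}(j)\big). \tag{7}$$
A color class with a vertex of degree $1$ contributes $0$. In particular, stars vanish.

Let $\ell=\Theta(n^{1/1.9})$ be a power of $4$. A motif has vanishing advantage if $|\Phi(H)|^{1/v(H)}=O(1/\ell)$. Its advantage diverges if $|\Phi(H)|^{1/v(H)}\ge\ell^{-0.9}$.

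**Part (c).** Take $V(x,y)=xy$ on uniform signs, and $m=\ell^4$. In a nonzero term of (7), every color class has only even degrees.

In a biclique, a nonempty class then has at least four edges. For $s,t\ge2$, this gives $|\Phi(K_{s,t})|=O(\ell^{-st})=O(\ell^{-s-t})$. In a clique, it has at least three edges. For $r\ge4$, this gives $|\Phi(K_r)|=O(\ell^{-r(r-1)/3})=O(\ell^{-r})$.

The signed triangle density at each node equals $m^{-1/2}(\log m)^{-3}$. Hence $\Phi(M_{3,2})^{1/5}=\ell^{-4/5-o(1)}$.

Finally, give each node an independent uniform sign $\sigma$, and multiply the clipped kernel by $\sigma\mathbf 1[\sigma=\sigma']$. This multiplies the density of a connected motif by $2^{-v(H)}(1+(-1)^{e(H)})$. The triangle now vanishes, and the other estimates persist.

**Part (d).** We use a quadratic form, as Thomason (1989) did in his work on monochromatic cliques. Let $N=4^j=\ell^3$ and $\beta=N^{-1/2}$. On $\mathbb F_2^{2j}$, let
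$$g(x)=(-1)^{x_1x_2+\dots+x_{2j-1}x_{2j}}.$$
All Fourier coefficients of $g$ are $\pm\beta$, and its mean is $\beta$. Take $V(x,y)=g(x+y)-\beta$ and $m=\ell$. Then $\Phi_V(C_4)\le1/N$ and $\Phi_V(K_3)=(1-\beta)/N$.

Suppose that a graph has two nonadjacent vertices of degree at least $2$. Integrating out both and applying Cauchy–Schwarz shows that its density under $V$ is $O(1/N)$, because $\mathbb EG_a^2=\mathbb EG_2^a=O(\Phi_V(C_4))$ for $a\ge2$. Here the $G_a$ are computed from $V$ with $L=1$. The same bound holds for the kernel $g(x+y)$.

This applies to every nonempty color class that contributes to a biclique. For $s,t\ge2$, (7) gives
$$|\Phi(K_{s,t})|=O(\ell^{-2-st/2})=O(\ell^{-s-t}).$$
By translation invariance, $|\Phi(M_{3,t})|=|\Phi(K_3)|^t\le\ell^{-7t/2}\le\ell^{-2t-1}$.

For $K_4$, we use the identity $\prod_{a<b}g(x^a+x^b)=g(x^1+x^2+x^3+x^4)$, whose right side has mean $\beta$. Expand $V=g-\beta$ on the six edges. Terms with one factor $\beta$ are $O(\beta/N)$ by the preceding bound, and terms with more are $O(\beta^2)$. Thus $\Phi_V(K_4)=\beta+O(\beta^2)$.

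Only monochromatic colorings of $K_4$ contribute to (7), since $K_4$ has no two edge-disjoint cycles. Hence $\Phi(K_4)^{1/4}=\ell^{-7/8-o(1)}$. ∎

### A.3 Extensions of Theorem 1

**Node-specific embeddings and general EI baselines.** Suppose that node $i$ has its own embedding distribution $\mu_i$, as in Chanpuriya et al. (2023). Let the baseline have edge probabilities $\mathbf P_{ij}$ bounded away from $0$ and $1$. Put $U_{ij}=W-\mathbf P_{ij}$ for $i\ne j$, and $U_{ii}=0$. Define
$$\Psi(H)=\sum_{\phi:V(H)\to[n]}\Big(\mathbb E\prod_{uv\in E(H)}U_{\phi(u)\phi(v)}(x_u,x_v)\Big)^2,$$
where the $x_u\sim\mu_{\phi(u)}$ are independent. By orthogonality, the squared degree-$d$ advantage against this baseline is $O\big(\sum_{e(H)\le d}\Psi(H)\big)$.

Now draw triples $(i,x,x')$, with $i$ uniform and $x,x'\sim\mu_i$ independent. The kernel $U_{ij}(x,y)U_{ij}(x',y')$ on these triples has signed densities $\Psi(H)/n^{v(H)}$. Theorem 1 gives
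$$\Psi(H)^{1/v(H)}\le\max_{F\in\mathcal F_\Delta}\Psi(F)^{1/v(F)}.$$
So the degree-$d$ advantage vanishes whenever $\Psi(F)\to0$ for all $F\in\mathcal F_d$.

**Sparse baselines.** Against $G(n,p)$, formula (1) holds with standardized edges and the kernel $U=(W-p)/\sqrt{p(1-p)}$, which can exceed $1$. For bipartite $H$, inequality (2) remains true for this kernel, with bicliques alone. The reason is that Lemmas 2 and 3 do not use $|U|\le1$.

We may assume that $H$ is connected and is not a star. Let its sides be $A$ and $B$. Integrate out the leaves in $A$, and then all of $B$. A vertex of $B$ with $j$ leaf neighbors and $s\ge1$ other neighbors contributes $G_s$ if $j=0$, and $T_{K_{1,s}}(G_1^j)$ if $j\ge1$.

By (3) and Lemmas 2 and 3, these functions have mixed norms at most $1$ for exponents in $[2,Q]$. Every remaining variable occurs in between $2$ and $\Delta$ of them. Lemma 1(3) now gives $|Z(H)|\le1$.
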